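# The Computational Sample Complexity of Compact Autoregressive Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A Tucker autoregressive (TAR) net with $N$ sequences, $P$ lags and ranks $r$ has $d=r^3+2Nr+Pr$ parameters, and its sample complexity is usually identified with this count. The count, however, refers to the global minimizer of a nonconvex loss. We study what can be achieved in polynomial time from one trajectory of length $T$. A spectral gradient method, which needs neither a warm start nor an eigengap, attains squared error $(d+rN\sqrt P)/T$ up to logarithms, and low-degree polynomial estimators cannot improve this rate. When the innovation covariance is known, the rate drops to $d/T+r\min\{N\sqrt P/T,\sqrt{N/T}\}$, which is optimal under the tensor PCA conjecture. For bounded ranks and fixed accuracy, efficient training therefore takes about $N\sqrt P+P$ observations when the covariance is unknown and $N+P$ when it is known, although this knowledge does not change the minimax rate. The same dependence on $N$ is attained for nondegenerate TAR nets with nonlinear activations in every hidden layer.

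## 1 Introduction

Large panels of time series arise in macroeconomics, finance and engineering. A standard way to forecast them is an autoregressive network,
$$y_t=f(y_{t-1},\dots,y_{t-P})+e_t,\qquad y_t\in\mathbb R^N. \tag{1}$$
A fully connected linear network has $N^2P$ weights, and a bottleneck layer of width $r$ leaves about $rNP$. Both numbers exceed the available sample when the panel is wide and the lag is long.

Wang et al. (2019) folded the weights into an $N\times N\times P$ tensor of low Tucker rank. The resulting TAR net has only $O(N+P)$ parameters for bounded ranks, and they stated a sample complexity of the same order for the least squares minimizer. Their network is trained by gradient descent, but their theory does not say that any algorithm reaches this accuracy. They left nonlinear activations as an open problem.

Subsequent work developed the statistical theory of such models (Wang et al., 2022). Yüksel et al. (2025) obtained the rate $rNP/T$, up to logarithms, for long autoregressions with lag matrices of rank $r$, and noted that their rank-constrained estimator is not efficiently computable. Nonlinear results such as Ziemann et al. (2024) also concern exact risk minimizers. We know of no polynomial-time estimator for the TAR net that is consistent for $T\ll NP$ without a warm start.

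Computational limits are better understood for independent data. They are known for tensor PCA and tensor regression (Zhang and Xia, 2018; Han et al., 2022; Luo and Zhang, 2022). Closest to our results are Lei et al. (2023) and Agterberg (2026), where efficient methods gain only the square root of the number of independent layers. In an autoregression, each observation is a response once and a covariate $P$ times. The marginal covariance of the series then carries information about the weights, and the computational threshold turns out to depend on whether that information can be used.

This paper makes three contributions.

1. We give a polynomial-time estimator for the linear TAR net, with a risk bound for all $N$, $P$ and $r$ and no assumption on signal strength.

2. We prove matching computational lower bounds. For known innovation covariance we reduce from tensor PCA. For unknown covariance we prove a larger, unconditional bound against low-degree polynomials.

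3. We show that nondegenerate nonlinear TAR nets can be learned in polynomial time from their own trajectory. The leading term of the sample size is again $N\sqrt P$ or $N$.

Section 2 treats the linear network, Section 3 adds activations, and Section 4 concludes. All proofs are in the Appendix.

## 2 Linear Autoregressive Network

### 2.1 Preliminaries and Background

**Notation.** We observe $y_{1-P},\dots,y_T$ and put $x_t=(y_{t-1}^\top,\dots,y_{t-P}^\top)^\top$. A tensor in $\mathbb R^{N\times N\times P}$ is identified with its mode-1 unfolding $W=(A_1,\dots,A_P)$. Its Tucker ranks are the ranks of the three unfoldings $W_{(i)}$. An orthogonal projector $\Pi_i$ acts on mode $i$, and $\Pi^\perp=I-\Pi$. We write $\|\cdot\|$ for the Euclidean or operator norm and $\sigma_j$ for the $j$th singular value.

The *gain* of $W$ is
$$\|W\|_\infty=\max_{|z|=1}\|W(z)\|,\qquad W(z)=\sum_{k=1}^PA_kz^k,$$
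and the gain of a filter $w\in\mathbb R^P$ is defined in the same way. By Bernstein's inequality, the gain is at most twice the maximum over the $8P$th roots of unity, which we call *the grid*.

Let $\Gamma_k=\operatorname{Cov}(y_t,y_{t-k})$, $H=(\Gamma_1,\dots,\Gamma_P)$, $\Sigma_x=\operatorname{Cov}(x_t)$ and $\ell=\log T$. For matrices $Z,Z'$, let $\operatorname{Top}_s(Z,Z')$ be the projector onto the $s$ leading eigenvectors of $ZZ'^\top+Z'Z^\top$. It is the identity if $s$ exceeds the dimension.

**Computational hardness.** Algorithms may use real arithmetic and Gaussian sampling. We use the following standard conjecture (Richard and Montanari, 2014; Zhang and Xia, 2018; Brennan and Bresler, 2020).

**Conjecture (tensor PCA).** Fix $k\ge3$ and $\eta>0$. Let $G\in(\mathbb R^n)^{\otimes k}$ be standard Gaussian, let $a_1,\dots,a_k$ be independent uniform unit vectors, and let $\lambda^2=n^{k/2-\eta}$. No polynomial-time test distinguishes $G$ from $\lambda a_1\circ\dots\circ a_k+G$ with sum of errors at most $1/2$ for all large $n$.

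We also consider *estimators of degree $D$*, whose entries are polynomials of degree at most $D$ in the data. Polylogarithmic degree is a common proxy for polynomial time (Kunisky et al., 2019; Schramm and Wein, 2022).

### 2.2 A Polynomial-Time Estimator

The linear TAR net is $y_t=Wx_t+e_t$, where $W$ has Tucker ranks at most $r$ and $e_t$ has covariance $\Sigma_e$. The estimator uses $r$ and a conditioning bound $K\ge4$. Below, $C$ and $c$ denote positive constants that depend only on $K$.

Set $\kappa=1+\sqrt K$, $s=r+\lceil6K^8\rceil r$ and $J=\lceil C\ell\rceil$. Cut the trajectory into $4J+2$ blocks, each containing $n\asymp T/\ell$ pairs $(x_t,y_t)$, with gaps of length $CP\ell$ between them.

**Stage 1 (output layer).** Compute $\hat H=n^{-1}\sum_ty_tx_t^\top$ on one block and $\hat H'$ on another, and set $\Pi_1=\operatorname{Top}_r(\hat H,\hat H')$. If $\Sigma_e$ is known and $T<NP$, use instead the $r$ leading eigenvectors of $\hat\Gamma_0-\Sigma_e$, where $\hat\Gamma_0=n^{-1}\sum_ty_ty_t^\top$.

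**Stage 2 (remaining layers).** Start from $V_0=0$. Given $V_j$, form on four new blocks the gradient steps
$$Z^{i}=V_j+\frac1{K^2n}\sum_t\Pi_1(y_t-V_jx_t)x_t^\top,\qquad i=1,\dots,4.$$
Set $\Pi_2=\operatorname{Top}_s(Z^1_{(2)},Z^2_{(2)})$ and $\Pi_3=\operatorname{Top}_s(Y,Y)$, where $Y=(\Pi_2Z^3)_{(3)}$. Let $V_{j+1}$ be the Frobenius projection of $\Pi_2\Pi_3Z^4$ onto the convex set
$$\mathcal C=\{V:\ \Pi_1V=V,\ \|V(z)\|\le\kappa\text{ on the grid}\}.$$
The output is $\hat W=V_J$.

The projection is a semidefinite program, and solving it to accuracy $T^{-2}$ suffices. A final truncated higher-order SVD returns a net of ranks at most $r$ and multiplies the error by at most $1+\sqrt3$.

Stage 1 is a cross-fitted version of the autocovariance method of Lam and Yao (2012). The enlarged rank $s$ follows Jain et al. (2014), and a gain constraint appears in Yüksel et al. (2025).

### 2.3 Sample Complexity Analysis

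We use quantitative forms of the conditions of Wang et al. (2019).

**Condition 1.** The process is stationary with finite variance. The $e_t$ are i.i.d. $N(0,\Sigma_e)$ and independent of the past, and $K^{-1}I\preceq\Sigma_e\preceq KI$.

**Condition 2.** The matrix $\mathcal A(z)=I-W(z)$ is invertible for $|z|\le1$, and $K^{-1}I\preceq\mathcal A^*(z)\mathcal A(z)\preceq KI$ for $|z|=1$.

These imply $\|W\|_\infty\le\kappa$ and $K^{-2}I\preceq\Sigma_x\preceq K^2I$ (Basu and Michailidis, 2015, Proposition 2.3). In particular, the excess prediction error is comparable to the *risk* $\mathbb E\|\hat W-W\|_F^2$. No decay of the lag matrices is assumed.

Let $\Theta$ be the set of pairs $(W,\Sigma_e)$ with Tucker ranks at most $r$ that satisfy both conditions, and let $\Theta_I$ be its subset with $\Sigma_e=I$. In this section $N\ge4$, $r\le\min(N,P)$ and $T\ge Cd\ell^2$.

We first record the statistical benchmark. The restricted convexity lemma of Wang et al. (2019) is stated for $T\gtrsim NP$, so we include a short proof by standard arguments.

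**Proposition 1.** Over either $\Theta$ or $\Theta_I$, the minimax risk lies between $cd/T$ and $Cd\ell/T$.

Define
$$\tau_{\rm un}=\frac{N\sqrt P}{T},\qquad \tau_{\rm kn}=\min\Big\{\frac{N\sqrt P}{T},\sqrt{\frac NT}\Big\}.$$
Let $\tau=\tau_{\rm un}$ when $\Sigma_e$ is unknown and $\tau=\tau_{\rm kn}$ when it is known.

**Theorem 1.** (a) Uniformly over $\Theta$,
$$\mathbb E\|\hat W-W\|_F^2\le C\ell^3\Big(\frac dT+r\tau\Big).$$

(b) Suppose also that $r_1=\operatorname{rank}W_{(1)}$ is known and $\sigma_{r_1}^2(W_{(1)})\ge C\ell^3(d/T+r\tau)$. Then a polynomial-time refinement has squared error at most $C\ell^3\sqrt r\,d/T$ with probability at least $0.9$.

The next two theorems show that the term $r\tau$ in part (a) cannot be removed.

**Theorem 2.** Let $P=\lceil N^{\alpha_1}\rceil$, $T=\lceil N^{\alpha_2}\rceil$ and $r=\lceil N^{\alpha_3}\rceil$, where $\alpha_1>0$, $\alpha_2>\max(1,\alpha_1)$ and $0\le\alpha_3\le\min(1,\alpha_1)$. Assume the tensor PCA conjecture, and fix $\delta>0$. No polynomial-time estimator has maximal risk over $\Theta_I$ at most $N^{-\delta}r\tau_{\rm kn}$ for all large $N$.

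**Theorem 3.** For every $D\ge1$, every estimator $\tilde W$ of degree $D$ satisfies
$$\sup_\Theta\mathbb E\|\tilde W-W\|_F^2\ge c\,r\min\Big\{1,\frac{\tau_{\rm un}}{\sqrt D}\Big\}.$$

Table 1 gives the resulting sample sizes.

| Estimators | Sample complexity | Lower bound |
|---|---|---|
| Unrestricted, $\Sigma_e$ known or unknown | $d/\epsilon^2$ | Proposition 1 |
| Efficient, $\Sigma_e$ known | $d/\epsilon^2+\min\{rN\sqrt P/\epsilon^2,\ r^2N/\epsilon^4\}$ | Theorem 2 (tensor PCA) |
| Efficient, $\Sigma_e$ unknown | $(d+rN\sqrt P)/\epsilon^2$ | Theorem 3 (low degree) |

*Table 1. Sample size for risk $\epsilon^2\le c$, up to logarithms, and up to $N^{o(1)}$ in Theorem 2.*

**Remark 1.** Take $P=N$, bounded ranks and fixed accuracy. The bottleneck network needs about $N^2$ observations. The TAR net is trained efficiently from about $N^{3/2}$, and from about $N$ if $\Sigma_e$ is known. The difference comes from the identity $\Gamma_0-\Sigma_e=W\Sigma_xW^\top$, which adds up the signal of all lags in one $N\times N$ matrix. An unknown $\Sigma_e$ can cancel this matrix. Davis et al. (2021) study a related effect of unknown covariance in clustering.

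**Remark 2.** Theorem 3 is unconditional for its class of estimators. For general polynomial-time algorithms it is evidence rather than proof. When $T\ge NP$ we have $\tau_{\rm un}=\tau_{\rm kn}$, so Theorem 2 covers the unknown case as well.

## 3 Tucker Autoregressive Net

### 3.1 Network Architecture

Let $X_t=(y_{t-1},\dots,y_{t-P})$. With activations, the TAR net is model (1) with
$$f(x_t)=U_1F(z_t),\qquad z_t=\operatorname{vec}\big(\varphi(U_2^\top X_t)U_3\big). \tag{2}$$
The matrices $U_2$ and $U_3$ are the two convolutional layers. The first activation $\varphi$ acts entrywise and is known to be the ReLU, the sigmoid or the identity. The unknown map $F$ contains the fully connected layer and all later activations. Since outputs are fed back as inputs, the series is in general not Gaussian.

**Condition 3.** For any two sequences $y,y'$ that agree before some time, and any $t_1$, the residuals $\varepsilon_t=y_t-f(x_t)$ and $\varepsilon'_t=y'_t-f(x'_t)$ satisfy
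$$K^{-1}\sum_{t\le t_1}\|y_t-y'_t\|^2\le\sum_{t\le t_1}\|\varepsilon_t-\varepsilon'_t\|^2\le K\sum_{t\le t_1}\|y_t-y'_t\|^2.$$

For linear $f$ this follows from Condition 2, by Parseval's identity and the causality of $\mathcal A$ and $\mathcal A^{-1}$. It also holds, for suitable $K$, whenever $f$ is a strict contraction on sequences in $\ell_2$.

**Condition 4.** Each $U_i$ has at most $r$ columns. Those of $U_1$ are orthonormal, those of $U_2$ have norms in $[K^{-1},K]$, and those of $U_3$ have gain at most $K$. The map $F$ is $K$-Lipschitz, $\|F(0)\|\le K$, and $\|\mathbb Ey_t\|\le K$.

**Condition 5.** Let $\Pi_S$ project onto the span $S$ of the columns of $U_1$ and $\Sigma_eU_2$. Then
$$\Omega:=\sum_{k=1}^P(\Gamma_k\Gamma_k^\top+\Gamma_k^\top\Gamma_k)\succeq K^{-1}\Pi_S.$$

The range of $\Omega$ always lies in $S$. Condition 5 asks that every direction of $S$ be visible in the autocovariances, as in the rank condition of Lam and Yao (2012). Each single lag may still be weak.

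### 3.2 Sample Complexity Analysis

**Theorem 4.** Fix $r$, $K$ and $\epsilon>0$. There are a constant $C_*$ and a polynomial-time algorithm with the following property. Suppose that the network (2) satisfies Conditions 1 and 3–5, and that
$$T\ge C_*(N\sqrt P+P^{C_*})\log T.$$
Then, with probability at least $0.9$, the algorithm returns a predictor with $\mathbb E_x\|\hat f(x)-f(x)\|^2\le\epsilon^2$, where $x$ is a new stationary input. If $\Sigma_e$ is known, $T\ge C_*(N+P^{C_*})\log T$ suffices.

The predictor consists of a convolutional layer of bounded width, a polynomial map and a low-rank output layer.

**Remark 3.** The rank-one models used for Theorem 3 are ReLU networks, since $a=\varphi(a)-\varphi(-a)$. For constant signal strength and large $K$, they satisfy Conditions 1 and 3–5 with probability tending to one as $P$ grows. By (5) below, their degree-$D$ likelihood ratio against white noise is bounded when $T\le N\sqrt{P/D}$. The low-degree evidence for the term $N\sqrt P$ thus applies here too. We do not claim that the term $P^{C_*}$ is optimal.

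## 4 Conclusion and Discussion

The parameter count of a TAR net describes its statistical difficulty. Efficient training incurs an additional term, which we have identified under standard notions of hardness, and which depends on whether the innovation covariance is known.

Three questions remain open. The first is to replace Theorem 3 by a reduction when $T\ll NP$. The second is to find the exact rate when the three Tucker ranks have different orders. The third is to remove Condition 5 and the term $P^{C_*}$ from Theorem 4.

## Appendix A Technical Proofs

We use four standard inequalities. Here $\gamma,\gamma'$ are independent standard Gaussian vectors.

- **Maurey–Pisier** (Pisier, 1986). For convex $\Phi$ and a locally Lipschitz map $\Psi$ of polynomial growth, $\mathbb E\Phi(\Psi(\gamma)-\mathbb E\Psi(\gamma))\le\mathbb E\Phi(\frac\pi2D\Psi(\gamma)\gamma')$.
- **Matrix Khintchine** (Tropp, 2015, Section 4.1). A centered jointly Gaussian $p\times q$ matrix satisfies $\mathbb E\|Y\|^2\le C\log(p+q)\max\{\|\mathbb EYY^\top\|,\|\mathbb EY^\top Y\|\}$.
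- **Chevet** (Vershynin, 2018). For independent standard Gaussian matrices $G,G'$ with $N$ columns, $\mathbb E\|G^\top M\|^2\le C(N\|M\|^2+\|M\|_F^2)$. Hence $\mathbb E\|G^\top MG'\|\le C(N\|M\|+\sqrt N\|M\|_F)$.
- **Hanson–Wright** (Vershynin, 2018). For a vector $\xi$ of independent signs or standard Gaussians, $|\xi^\top M\xi-\operatorname{tr}M|\le C(\sqrt x\|M\|_F+x\|M\|)$ with probability at least $1-2e^{-x}$.

### A.1 Proofs of Theorems

#### Proof of Theorem 1

By Lemma 1 we may treat the blocks as independent. The loss is always at most $Cr$, so the exceptional event contributes at most $CrT^{-3}$.

*Stage 1.* The matrix $H$ has rank at most $r$ and norm at most $C$. For the first choice of $\Pi_1$, Lemmas 3 and 4 give
$$\mathbb E\|\Pi_1^\perp H\|^2\le C\min\Big\{1,\frac{N\sqrt P+\ell N}{n}+\frac{\ell N^2P}{n^2}\Big\}.$$

For the second choice, $\Gamma_0-\Sigma_e=\operatorname{Cov}f(x_t)$ has rank at most $r$. It dominates $K^{-2}HH^\top$, by Cauchy–Schwarz and $\Sigma_x\preceq K^2I$. Weyl's inequality therefore gives $\|\Pi_1^\perp H\|^2\le2K^2\|\hat\Gamma_0-\Gamma_0\|$. Using Lemma 3 again, we obtain for the two choices respectively
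$$\mathbb E\|\Pi_1^\perp H\|^2\le C\ell N\sqrt P/n\qquad\text{and}\qquad \mathbb E\|\Pi_1^\perp H\|^2\le C\sqrt{N/n}. \tag{3}$$
Since $W=H\Sigma_x^{-1}$, it follows that $\mathbb E\|\Pi_1^\perp W\|_F^2\le C\ell^2r\tau$.

*Stage 2.* Put $V=\Pi_1W$. It belongs to $\mathcal C$ and has Tucker ranks at most $r$. Given $\Pi_1$ and $V_j$, we have $Z^i=M+\Pi_1\mathcal E^i$, where the $\mathcal E^i$ are independent noise tensors as in Lemma 3, and
$$M=V+R,\qquad R=(V_j-V)(I-K^{-2}\Sigma_x),\qquad\|R\|_F\le(1-K^{-4})\|V_j-V\|_F.$$

Let $a_2=\|(\Pi_2^\perp M)_{(2)}\|$ and $a_3=\|(\Pi_3^\perp\Pi_2M)_{(3)}\|$. Every unfolding of $M$ or $\Pi_2M$ satisfies $\sigma_{s+1}^2\le\|R\|_F^2/(s-r)$. Lemmas 3 and 4 then give
$$b^2:=r(a_2^2+a_3^2)\le K^{-8}\|R\|_F^2+r\xi,\qquad \mathbb E\xi\le C\ell^2\,\frac{\sqrt{rNP}+N+P+r^2}{n}.$$

Write $\Pi=\Pi_2\Pi_3$, so that $\Pi^\perp=\Pi_2^\perp+\Pi_3^\perp\Pi_2$ is an orthogonal sum. The two corresponding parts of $\Pi^\perp V$ have rank at most $r$ in modes 2 and 3 respectively. Duality of the nuclear and operator norms yields $\langle\Pi^\perp V,M\rangle\le b\|\Pi^\perp V\|_F$. Substituting $M=V+R$ gives $\|\Pi^\perp V\|_F\le\|\Pi^\perp R\|_F+b$. Therefore
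$$\|\Pi M-V\|_F^2=\|\Pi R\|_F^2+\|\Pi^\perp V\|_F^2\le(\|R\|_F+b)^2.$$

Projection onto $\mathcal C$ does not increase the distance to $V$, so
$$\|V_{j+1}-V\|_F\le(1-K^{-8})\|V_j-V\|_F+\sqrt{r\xi}+\|\Pi\Pi_1\mathcal E^4\|_F.$$
The last term has second moment at most $Cr^3/n$. Take $L^2$ norms and iterate from $\|V\|_F^2\le\kappa^2r$. This gives
$$\mathbb E\|V_J-V\|_F^2\le C\ell^3\,(d+r\sqrt{rNP})/T. \tag{4}$$
Since $r\le N$ and $rP\le T$, we have $\sqrt{rNP}/T\le\tau_{\rm kn}$. This proves (a).

*Refinement.* Compute $\hat W$ on the first half of the trajectory. Let $Q$ and $Q_0$ contain the $r_1$ leading right singular vectors of $\hat W$ and $W$. By (a), Markov's inequality and Wedin's theorem, with probability at least $0.95$ we have $\|Q-Q_0\|\le K^{-4}/2$ after rotating $Q_0$. On this event $\sigma_{r_1}(Q_0^\top\Sigma_xQ)\ge K^{-2}/2$.

Compute $\hat H$ on a new block, and let $\Pi_1$ project onto the range of $\hat HQ$. Then
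$$\Pi_1^\perp WQ_0\,(Q_0^\top\Sigma_xQ)=-\Pi_1^\perp(\hat H-H)Q.$$
By Lemma 3, the right side has expected squared Frobenius norm at most $CNr/n$. Run Stage 2 with this $\Pi_1$ on new blocks. Part (b) follows from (4), the bound $r\sqrt{rNP}\le\sqrt r\,d$, and Markov's inequality. ∎

#### Two-block models

All lower bounds use the following models. Let $m=\lfloor N/2\rfloor$ and $y_t=(a_t,b_t)\in\mathbb R^m\times\mathbb R^m$, with one additional white noise coordinate if $N$ is odd. The $a_t$ are i.i.d. $N(0,I)$, and
$$b_t=\sum_{k=1}^PB_ka_{t-k}+\varepsilon_t,\qquad\varepsilon_t\sim N(0,\Sigma_b).$$
Here $W(z)^2=0$, so $\mathcal A(z)^{-1}=I+W(z)$. The model therefore lies in $\Theta$ if $B$ has Tucker ranks at most $r$, $\|B\|_\infty\le1$ and $I/2\preceq\Sigma_b\preceq I$.

Put $L=T+P\le2T$, $r_0=\min(r,\lfloor m/2\rfloor)$ and $m'=m-r_0+1$. Then $r_0\ge r/7$ and $m'\ge m/2\ge r_0$.

#### Proof of Proposition 1

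By Lemma A.1 of Wang et al. (2019), the unit tensors of Tucker ranks at most $r$ have an $\eta$-net of size $(12/\eta)^d$. Hence the tensors with these ranks and gain at most $\kappa$ have a $T^{-1/2}$-net of size $T^{Cd}$. Minimize $\mathcal L(V)=\sum_t\|y_t-Vx_t\|^2$ over this net.

For fixed $V$, the difference $\mathcal L(V)-\mathcal L(W)$ is a quadratic form in standard Gaussians. Its mean is $\mu_V\asymp T\|V-W\|_F^2$, its operator norm is at most $C$, and its Frobenius norm is at most $C\sqrt{\mu_V}$. By Hanson–Wright and a union bound, all these differences are within $\mu_V/2+C(d\ell+x)$ of their means with probability at least $1-2e^{-x}$. Comparing the minimizer with the net point nearest to $W$ gives the upper bound.

For the lower bound take $\Sigma_b=I$. Any $B$ supported on one of the sets
$$[r_0]^3,\qquad[m]\times[r_0]\times\{1\},\qquad\{(i,i,k):i\le r_0,\ k\le P\}$$
has Tucker ranks at most $r$. The largest set has between $cd$ and $d$ elements. Fill it with independent signs times $\eta=(16T)^{-1/2}$. Changing one sign costs Kullback–Leibler divergence at most $2L\eta^2\le1/4$, so Assouad's lemma gives Bayes risk at least $cd/T$.

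For fixed $z$, $\|B(z)\|_F$ is a convex $\eta\sqrt P$-Lipschitz function of the signs, with mean at most $1/4$. Talagrand's concentration inequality on the grid gives $\mathbb P(\|B\|_\infty>1)\le1/T$. Estimators may be clipped to the cube containing the prior, so this event contributes at most $Cd/T^2$. ∎

#### Proof of Theorem 2

Let $\alpha=\min(\alpha_1,\alpha_2-1)$, so that $\tau_{\rm kn}\asymp N^{1+\alpha/2}/T$. We may assume $\delta<\alpha$. Suppose that an estimator with the stated risk exists.

*Reshaping.* Choose positive integers $i,j$ with $\alpha-\delta/2<j/i\le\alpha$. Put $p=n^i$, $q=n^j$ and $N=4p$. Then $q\le P$, $mq\le T$ and $r_0\le p\le m'$.

Take a tensor PCA instance of order $2i+j$ with squared signal $p^{1-\delta/4}\sqrt q$. Group its modes into a $p\times p\times q$ tensor, pad it with noise to size $m'\times m'\times q$, and rotate each mode uniformly at random. The spike, if present, now has direction $\theta_1=u_1\circ v_1\circ w_1$ with independent uniform factors.

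Add and subtract an independent Gaussian tensor and divide by $\sqrt2$, as in Brennan et al. (2018). This gives two copies $Y^+$ and $Y^-$, independent given the spike, with $\lambda^2=p^{1-\delta/4}\sqrt q/2$. Since $j/i>\delta/2$, we have $\lambda^2/r_0\to\infty$.

Draw uniform orthonormal frames $(u_h)_{2\le h\le r_0}$ and $(v_h)_{2\le h\le r_0}$ in $\mathbb R^m$, and uniform unit vectors $w_h\in\mathbb R^q$. Put $\theta_h=u_h\circ v_h\circ w_h$. Place $Y^+$ in the orthogonal complements of the two frames, fill the other coordinates with noise, and add $\lambda\sum_{h\ge2}\theta_h$. Let $Y\in\mathbb R^{m\times mq}$ be the unfolding of the result. Under the alternative it equals $\lambda\sum_{h\le r_0}\theta_h$ plus standard Gaussian noise, and the $\theta_h$ are exchangeable and orthonormal.

*Generating a trajectory.* Draw white noise $a_t$, and let $X$ be the $L\times mq$ matrix with rows $(a_{t-1}^\top,\dots,a_{t-q}^\top)$. Matrix Khintchine gives $\mathbb E\|X\|^2\le C\ell(L+mq)$. Thus $\|X\|^2\le\nu:=T\ell^2$ with probability $1-o(1)$. On this event, let the $b_t^\top$ be the rows of
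$$\nu^{-1/2}XY^\top+(I-XX^\top/\nu)^{1/2}G,$$
where $G$ is a new standard Gaussian matrix. Otherwise set $b_t=0$.

Given $X$, the two noise terms add up to a standard Gaussian matrix. Under the alternative, the output is therefore within $o(1)$ in total variation of the two-block model with $\Sigma_b=I$ and $B=\beta\sum_h\theta_h$, where
$$cN^{-\delta/2}\tau_{\rm kn}/\ell^2\le\beta^2=\lambda^2/\nu\le p^{-\delta/4}.$$
A union bound on the grid shows that $\|B\|_\infty=\beta\max_h\|w_h\|_\infty\le C\beta\sqrt{\ell}\le1$ with probability $1-o(1)$.

*The test.* Apply the estimator, and let $\hat B_\perp$ be the restriction of its output to the coordinates where $Y^+$ was placed. Reject the null if $\langle\hat B_\perp,Y^-\rangle>2\|\hat B_\perp\|_F$.

Under the null, $Y^-$ is independent noise, so the test rejects with probability at most $0.03$. Under the alternative, the assumed risk is $o(r_0\beta^2)$. By Bessel's inequality and exchangeability, with probability $1-o(1)$,
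$$\langle\hat B_\perp,\theta_1\rangle\ge\beta/2,\qquad\|\hat B_\perp\|_F\le2\beta\sqrt{r_0}.$$
The normalized statistic is then a standard Gaussian plus at least $\lambda/(4\sqrt{r_0})$, which tends to infinity. This contradicts the conjecture. ∎

#### Proof of Theorem 3

Let $\beta^2=c_0\min\{1,\tau_{\rm un}/\sqrt D\}$ for a small absolute constant $c_0$. Draw uniform orthonormal frames $(u_h)_{h\le r_0}$ and $(v_h)_{h\le r_0}$ in $\mathbb R^m$, and independent filters $w_h$ from Lemma 5. With $\theta_h=u_h\circ v_h\circ w_h$, set
$$B=\beta\sum_h\theta_h,\qquad\Sigma_b=I-\beta^2\sum_hu_hu_h^\top.$$
This model always belongs to $\Theta$, and so does the model with the term $h=1$ deleted from both sums.

*One component.* First consider a single component $\theta=u\circ v\circ w$ in dimension $m'$. The data have covariance $I+\Delta$, where
$$\Delta=\begin{pmatrix}0&\beta\,\mathsf T_w^\top\otimes vu^\top\\ \beta\,\mathsf T_w\otimes uv^\top&\beta^2\,\mathsf F_w\otimes uu^\top\end{pmatrix}$$
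and $\mathsf T_w,\mathsf F_w$ are defined in Lemma 5. Note that $\|\Delta\|\le C\beta<1$.

Let $\Lambda_\Delta$ be the likelihood ratio against white noise, and use primes for an independent draw from the prior. Let $\psi_k$ be the inner product of the degree-$2k$ Hermite components of $\Lambda_\Delta$ and $\Lambda_{\Delta'}$. The odd components vanish. The Ornstein–Uhlenbeck operator with parameter $\sqrt\rho$ maps $\Lambda_\Delta$ to $\Lambda_{\rho\Delta}$, so a Gaussian integral gives
$$\sum_k\rho^k\psi_k=\det(I-\rho\Delta\Delta')^{-1/2}=\exp\Big(\sum_{j\ge1}\frac{\rho^j\zeta_j}{2j}\Big),\qquad\zeta_j=\operatorname{tr}\big[(\Delta\Delta')^j\big].$$
Bandeira et al. (2020) use the corresponding identity for the spiked Wishart model.

Fix $1\le k\le D$, and let $\alpha=\max\{\langle u,u'\rangle^2,\langle v,v'\rangle^2\}$. Then $\|\alpha\|_{L^{2k}}\le C\min(1,k/N)$. We have
$$\zeta_1=2\beta^2\langle u,u'\rangle\langle v,v'\rangle\operatorname{tr}(\mathsf T_w\mathsf T_{w'}^\top)+\beta^4\langle u,u'\rangle^2\operatorname{tr}(\mathsf F_w\mathsf F_{w'}).$$
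Lemma 5 gives $\|\zeta_1\|_{L^{2k}}\le CL\beta^2(k/N)\sqrt{k/P}\le Cc_0k$.

The matrices $\Delta$ and $\Delta'$ act on subspaces of dimension $2L$ whose projectors have a product of norm $\sqrt\alpha$. Hence $|\zeta_j|\le2L(C\beta^2\alpha)^j$. Also $L\beta^4k/N^2\le c_0^2LP/T^2\le2c_0^2$. For $2\le j\le k$ it follows that
$$\|\zeta_j\|_{L^{2k/j}}\le2L(C\beta^2k/N)^2(C\beta^2)^{j-2}\le4k(Cc_0)^j.$$

For small $c_0$, we therefore have $\|\zeta_j\|_{L^{2k/j}}\le2k\,8^{-j}$ for all $j\le k$. Now $\psi_k$ is a positive combination of products $\prod_j\zeta_j^{n_j}$ with $\sum_jjn_j=k$. Hölder's inequality yields
$$\|\psi_k\|_{L^2}\le[\rho^k]\,(1-\rho/8)^{-k}=\binom{2k-1}{k}8^{-k}\le2^{-k}. \tag{5}$$

Let $\hat\theta$ be a tensor-valued polynomial of degree $D$, and let $\mathbb E_0$ denote expectation under white noise. Expand $\hat\theta$ in Hermite polynomials and apply Cauchy–Schwarz. Since $\|\langle\theta,\theta'\rangle\|_{L^2}\le1/m'$,
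$$\big(\mathbb E\langle\hat\theta,\theta\rangle\big)^2\le\mathbb E_0\|\hat\theta\|_F^2\cdot\mathbb E\Big[\langle\theta,\theta'\rangle\sum_{k\le D/2}\psi_k\Big]\le\frac2{m'}\,\mathbb E_0\|\hat\theta\|_F^2. \tag{6}$$

*All components.* Let $\hat B$ have degree $D$ and maximal risk $\mathcal R$. The $\theta_h$ are exchangeable, orthogonal and bounded, with $\mathbb E\|\theta_h\|_F^2=1$. Bessel's inequality gives
$$\mathbb E\langle\hat B,\theta_1\rangle\ge\beta-C\sqrt{\mathcal R/r_0}.$$

Condition on the components $h\ge2$, on the coordinates of the data along them, and on the additional coordinate if $N$ is odd. The remaining data follow the one-component model, and they are white noise if the first component is deleted. The restriction $\hat B_\perp$ of $\hat B$ to the remaining coordinates has degree $D$ in these data. In the deleted model it estimates zero, so its mean squared norm is at most $\mathcal R$.

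Thus (6) gives $\mathbb E\langle\hat B,\theta_1\rangle\le\sqrt{2\mathcal R/m'}$. Since $m'\ge r_0$, the two bounds imply $\mathcal R\ge cr_0\beta^2$. ∎

#### Proof of Theorem 4

The plan of first finding a subspace and then fitting inside it is common for independent Gaussian inputs; see, for example, Chen et al. (2021). Constants may now depend on $r$. Let $\delta>0$ be a small constant, to be chosen from $\epsilon$. By Lemma 1, we again treat separated blocks as independent.

*Step 1: the subspace.* Use a bounded number of blocks of length $n\asymp T$ from the first half of the data. Replace each pair of blocks by their difference divided by $\sqrt2$. The result is centered, has the same autocovariances, and satisfies Lemma 1(a).

Both $H$ and $\operatorname{Cov}f(x_t)$ have range inside that of $U_1$, so (3) holds with the same proof. The recursion for $U_2^\top y_t$ is closed, so the construction in Lemma 1 makes $f(x_t)$ a function of the sequence $(U_2^\top e_s)$. If $a\perp S$, then $a^\top y_s=a^\top e_s$ is independent of this sequence, and hence $\Gamma_ka=0$ for $k\ge1$. Thus $H_{(2)}$ has rank at most $2r$.

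Take $\Pi_1$ from Stage 1. Obtain $\Pi_2$ by applying $\operatorname{Top}_{2r}$ to the mode-2 unfoldings of two new copies of $\Pi_1\hat H$. By (3) and Lemmas 3 and 4, both $\mathbb E\|H-\Pi_1\Pi_2H\|_F^2$ and $\mathbb E\|\hat\Gamma_0-\Gamma_0\|$ tend to zero as $C_*\to\infty$, uniformly in $N$ and $P$.

Let $\Pi$ project onto the sum of the two ranges, which has dimension at most $3r$. Condition 5 gives
$$\|\Pi^\perp\Pi_S\|^2\le K\operatorname{tr}(\Pi^\perp\Omega)\le2K\|H-\Pi_1\Pi_2H\|_F^2.$$
For a column $v$ of $U_2$, the vector $\Gamma_0v=\Sigma_ev+\operatorname{Cov}(f(x_t))v$ lies in $S$. Since $\Gamma_0\succeq I/K$, whenever $\|\hat\Gamma_0-\Gamma_0\|\le1/(2K)$ we have
$$\|v-\hat\Gamma_0^{-1}\Pi\Gamma_0v\|\le C\big(\|\hat\Gamma_0-\Gamma_0\|+\|\Pi^\perp\Pi_S\|\big).$$

Let $\mathcal V$ be a $\delta/2$-net of the ball of radius $2K$ in $\hat\Gamma_0^{-1}\operatorname{range}\Pi$. Its size depends only on $r,K,\delta$. For large $C_*$, with probability at least $0.96$, we have $\|\Pi^\perp U_1\|\le\delta$ and each column $v$ of $U_2$ is within $\delta$ of some $\tilde v\in\mathcal V$. Condition on this event.

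*Step 2: approximation.* Define $\tilde z_t$ as $z_t$ with each $v$ replaced by $\tilde v$. A coordinate of $\tilde z_t-z_t$ has the form
$$\sum_kw_k\{\varphi(\tilde v^\top y_{t-k})-\varphi(v^\top y_{t-k})\},\qquad\Big|\sum_kw_k\Big|\le K,\quad\|w\|\le K.$$
Its mean is at most $C\delta$ in absolute value. By the Poincaré inequality of Lemma 1, its variance is at most
$$C\,\mathbb E\|\varphi'(\tilde v^\top y_t)\tilde v-\varphi'(v^\top y_t)v\|^2\le C\sqrt\delta.$$
The last bound is immediate for the smooth activations. For the ReLU, the derivatives differ only if $|v^\top y_t|\le\sqrt\delta$ or $|(\tilde v-v)^\top y_t|\ge\sqrt\delta$. The first event has probability at most $C\sqrt\delta$, because $v^\top e_t$ is Gaussian with variance at least $K^{-3}$ and independent of the past. The second has probability at most $C\delta$.

Both $z_t$ and $\tilde z_t$ are $C$-Lipschitz functions of $x_t$ with bounded mean. By Lemma 1, $\mathbb E\exp(2c\|\tilde z_t\|^2)\le2$ for some $c>0$, and the same holds for $z_t$.

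Polynomials times $e^{-c\|z\|^2}$ are uniformly dense in the continuous functions vanishing at infinity. The functions $Fe^{-c\|z\|^2}$ allowed by Condition 4 form a compact subset of that space. Hence there is $q=q(r,K,\delta)$ such that each $F$ admits a polynomial map $\tilde F$, with degree and coefficients bounded by $q$, satisfying $\|F-\tilde F\|\le\delta e^{c\|z\|^2}$. Combining these bounds,
$$\mathbb E\|f(x_t)-\Pi U_1\tilde F(\tilde z_t)\|^2\le C\sqrt\delta. \tag{7}$$
Choose $\delta$ so that the right side is at most $\epsilon^2/2$. Constants may now depend on $\delta$.

*Step 3: regression.* Let $\Psi(x_t)$ list the $M\le CP^q$ monomials of degree at most $q$ in the features $\varphi(v^\top y_{t-k})$, for $v\in\mathcal V$ and $k\le P$. Let $U$ be an orthonormal basis of the range of $\Pi$. The predictor in (7) equals $UA\Psi$ for a matrix $A$ whose entries are bounded by a constant.

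Minimize the average of $\|U^\top y_t-A\Psi(x_t)\|^2$ over this box of matrices, using $n'\asymp T/(P\ell)$ separated windows from the second half of the data. This is a convex quadratic program of polynomial size.

The objective is a linear combination, with bounded coefficients, of $O(M^2)$ sample moments. Each has variance at most $C/n'$. The expected uniform deviation of the objective from its mean is therefore at most $CM^2/\sqrt{n'}$. That mean equals $\mathbb E\|f-UA\Psi\|^2$ plus a term free of $A$. For large $C_*$, the deviation is at most $\epsilon^2/4$ with probability at least $0.96$. Together with (7), this proves the theorem. ∎

### A.2 Five Lemmas Used in the Proofs of Theorems

**Lemma 1** (Gaussian representation and mixing). Assume Conditions 1 and 3, and $N,P\le T$.

(a) Every finite stretch of $(y_t)$ is an $L^2$ limit of $K$-Lipschitz functions of standard Gaussian vectors. It satisfies Gaussian concentration and the Poincaré inequality with constant $K^2$. In particular, $\Sigma_x\preceq K^2I$.

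(b) Up to $T$ blocks separated by gaps of length $CP\ell$ can be coupled with independent copies so that all agree with probability at least $1-T^{-3}$.

*Proof.* Let $y,y'$ have equal residuals for $t\ge1$, and put $a_j=\sum_{(j-1)P<t\le jP}\|y_t-y'_t\|^2$ for $j\ge0$. Change $y'$ to agree with $y$ for $t\le(j-1)P$. The residuals then differ only in block $j$. The two inequalities of Condition 3 give $\sum_{i\ge j}a_i\le K^2a_j$. These tail sums therefore decay geometrically, and
$$a_j\le K^2(1-K^{-2})^ja_0. \tag{8}$$

Run the recursion from the zero state in the remote past, using the true innovations. By Condition 3, the output is a $K$-Lipschitz function of $(\Sigma_e^{-1/2}e_t)$. By (8), it converges to $y$ in $L^2$. Gaussian concentration and the Poincaré inequality for smooth functions pass to the limit. The latter extends to Lipschitz functions by mollification, since the stretch has a density. This proves (a).

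For (b), let $y'$ have an independent stationary past. Then $\mathbb Ea_0\le2K^2NP$. By the chain rule and Condition 3, the laws of the entire future from two states $x,x'$ have Kullback–Leibler divergence at most $K^2\|x-x'\|^2/2$. Pinsker's inequality bounds the $\beta$-mixing coefficient across a gap of length $jP$ by $K\,\mathbb E\sqrt{a_j}$. By (8), this is at most $T^{-4}$ for $j=\lceil C\ell\rceil$. Couple the blocks successively. ∎

**Lemma 2** (Comparison). Let $(\xi,\xi')$ be a centered $L^2$ limit of $C$-Lipschitz functions of standard Gaussian vectors. For a bilinear map $\mathcal B$, a seminorm $|\cdot|$ and $p\in\{1,2\}$,
$$\mathbb E|\mathcal B(\xi,\xi')-\mathbb E\mathcal B(\xi,\xi')|^p\le C\,\mathbb E|\mathcal B(g,h)|^p,$$
where $g,h$ are independent standard Gaussian vectors.

*Proof.* By Fatou's lemma, it suffices to treat centered Lipschitz functions of $\gamma$. Maurey–Pisier reduces the left side to the two terms $\mathcal B(D\xi\,\gamma',\xi')$ and $\mathcal B(\xi,D\xi'\,\gamma')$. Given $\gamma$, the vector $D\xi\,\gamma'$ is Gaussian with covariance at most $C^2I$. Jensen's inequality allows us to replace it by $Cg$. Now condition on $g$ and apply the same two steps to $\xi'$, replacing it by $Ch$. The second term is symmetric. ∎

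**Lemma 3** (Noise bounds). Let $y$ be centered and satisfy Lemma 1(a), let $\|V\|_\infty\le C$, and let $N+rP\le n\le T$. Let $\mathcal E$ be $n^{-1}\sum_{t\le n}(y_t-Vx_t)x_t^\top$ minus its mean. All projectors below are deterministic.

(a) Let $Q$ be a projector of rank at most $N$, and consider either of two cases:

- $E=\mathcal E_{(1)}$, $m=N$ and $\operatorname{rank}Q\le r$;
- $E=(\Pi_1\mathcal E)_{(2)}$ and $m=\operatorname{rank}\Pi_1\le r$.

If $E'$ is an independent copy of $E$, then
$$\mathbb E\|EQ\|^2\le\frac{C\ell N}{n},\qquad\mathbb E\|EE'^\top\|\le C\Big(\frac{\sqrt{NmP}}{n}+\frac{\ell N(n+mP)}{n^2}\Big).$$

(b) If $\Pi_1,\Pi_2$ have ranks at most $s$, then $\mathbb E\|(\Pi_1\Pi_2\mathcal E)_{(3)}\|^2\le C\ell^2(P+s^2)/n$.

(c) The projection of $\mathcal E$ onto a subspace of dimension $k$ has expected squared Frobenius norm at most $Ck/n$. Also $\mathbb E\|\hat\Gamma_0-\Gamma_0\|\le C\sqrt{N/n}$.

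*Proof.* By Lemma 2, applied to one copy at a time, we may replace $\mathcal E$ by the tensor with slices $n^{-1}\sum_{t\le n}g_th_{t-k}^\top$, where $g,h$ are independent white noises. Its entries are uncorrelated with variance $1/n$, which gives the first claim of (c). The second follows from the same comparison at lag zero and Chevet's inequality.

In both cases of (a), we can write $E=G^\top X/n$ in suitable coordinates. Here $G$ is standard Gaussian with $N$ columns. The independent matrix $X$ has at most $2n$ rows, which are windows of length $P$ of an $m$-dimensional white noise, padded with zeros in the second case. Thus $\mathbb EX^\top X=nI$ and $\mathbb EXX^\top\preceq mPI$.

The matrix $\mathbb EXQX^\top$ has bandwidth less than $P$ and entries bounded by $\operatorname{rank}Q$. Its norm is at most $\min\{2P\operatorname{rank}Q,mP\}\le2rP$. Matrix Khintchine now gives
$$\mathbb E\|XQ\|^2\le C\ell n,\qquad\mathbb E\|X\|^2\le C\ell(n+mP).$$
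Moreover $\|XQ\|_F^2\le N\|XQ\|^2$ and $\mathbb E\|XX'^\top\|_F^2=n^2mP$. Chevet's inequality proves (a).

For (b), rotate so that $g_t$ and $h_t$ have dimensions at most $\min(s,N)$. Column $(a,b)$ of the unfolding is $X_b^\top g_{\cdot a}/n$, where $X_b=(h_{t-k,b})_{t,k}$. Given $h$, the unfolding is Gaussian. Its two variance parameters are at most
$$\frac s{n^2}\sum_b\|X_b\|^2\qquad\text{and}\qquad\frac P{n^2}\Big\|\sum_th_th_t^\top\Big\|.$$
Their expectations are at most $C\ell s^2/n$ and $CP/n$. Apply matrix Khintchine conditionally on $h$. ∎

**Lemma 4** (Subspaces without an eigengap). Let $\Pi=\operatorname{Top}_s(M+E,M+E')$, and let $Q$ project onto the row space of $M$. Then
$$\|\Pi^\perp M\|^2\le3\sigma_{s+1}^2(M)+4\xi,\qquad\xi=\|EQ\|^2+\|E'Q\|^2+\|EE'^\top\|.$$
If $E=E'$, then $\xi\le3\|E\|^2$.

*Proof.* Let $A$ be the symmetric part of $(M+E)(M+E')^\top$. For a unit vector $u$,
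$$\big|u^\top Au-\|M^\top u\|^2\big|\le(\|EQ\|+\|E'Q\|)\|M^\top u\|+\|EE'^\top\|\le\tfrac12\|M^\top u\|^2+\xi.$$
If $\Pi u=0$, it follows that $\frac12\|M^\top u\|^2-\xi\le\lambda_{s+1}(A)\le\frac32\sigma_{s+1}^2(M)+\xi$. ∎

**Lemma 5** (Random filters of bounded gain). There is a random $w\in\mathbb R^P$ such that $\|w\|_\infty\le C$ always, and $\mathbb Eww^\top$ is diagonal with trace one. For $L\ge P$, let $\mathsf T_w$ and $\mathsf F_w$ be the $L\times L$ Toeplitz matrices with symbols $w(z)$ and $|w(z)|^2-1$. For an independent copy $w'$ and all $q\ge2$,
$$\|\operatorname{tr}(\mathsf T_w\mathsf T_{w'}^\top)\|_{L^q}+\|\operatorname{tr}(\mathsf F_w\mathsf F_{w'})\|_{L^q}\le CL\sqrt{q/P}.$$

*Proof.* Let $\chi_k$ be proportional to $\min(k,P+1-k)$, with $\sum_k\chi_k^2=1$. Then $\chi_k\le C/\sqrt P$. Summing by parts twice gives
$$|\chi(e^{i\omega})|\le C\sqrt P\min\{1,(P\omega)^{-2}\},\qquad|\omega|\le\pi.$$
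Let $O_{kj}=P^{-1/2}\{\cos(2\pi kj/P)+\sin(2\pi kj/P)\}$, which is an orthogonal matrix. Set $w=\operatorname{diag}(\chi)O\xi$, where $\xi$ is a vector of independent signs. Then $\mathbb Eww^\top=\operatorname{diag}(\chi_k^2)$, and
$$|w(e^{i\omega})|\le CP^{-1/2}\sum_j|\chi(e^{i(\omega+2\pi j/P)})|\le C.$$
In particular, $\|\mathsf T_w\|$ and $\|\mathsf F_w\|$ are bounded, and $\mathbb E\mathsf F_w=0$.

Condition on $w'$. The first trace equals $\sum_k(L-k)w_kw'_k$. This is a linear form in $\xi$ with coefficient norm at most $CL/\sqrt P$, so Khintchine's inequality gives the bound.

For any $a\in\mathbb R^P$, the matrix $\mathsf F_a+I$ is positive semidefinite with trace $L\|a\|^2$. Hence $|\operatorname{tr}((\mathsf F_a+I)\mathsf F_{w'})|\le CL\|a\|^2$. The second trace is therefore a centered quadratic form in $\xi$, with operator norm at most $CL/P$ and Frobenius norm at most $CL/\sqrt P$. Hanson–Wright gives the claim for $q\le P$. For $q>P$, use the deterministic bound $CL$. ∎
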